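\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amsfonts, algorithm, algpseudocode, times, hyperref}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\indep}{\perp \!\!\! \perp}

\title{A direct proof of the common random number bound on MCMC convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a simpler proof of a theorem of Sixta, Rosenthal and Brown, which uses common random number (CRN) simulation to bound the Wasserstein distance between a Markov chain and its target. An importance weight turns the two simulated chains themselves into a coupling with the target, and one application of H\"older's inequality then gives the bound for every choice of exponents. The proof needs no auxiliary stationary chain, no comparison between Wasserstein distances of different orders, no separate argument for the endpoint exponent, and no moment assumption.
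\end{abstract}

\tableofcontents

\section{Introduction}

A user of Markov chain Monte Carlo (MCMC) has to decide how long to run a chain before treating its state as a draw from the target distribution $\pi$. Output diagnostics help with this decision, but they do not bound the remaining error \cite{cowlescarlin}. Analytic bounds are available in total variation and Wasserstein distance (e.g.~\cite{madrassezer, robertsrosenthal}), though they usually demand a new calculation for each sampler.

An intermediate option is to simulate coupled copies of the chain and observe how quickly they approach each other. In common random number (CRN) simulation, the copies start at different points and share their random inputs. Johnson \cite{johnson} combined this idea with rejection sampling to assess convergence in total variation. Coupled simulations were later used to bound the distance to stationarity by means of lagged chains \cite{llag}, and to bound the Wasserstein distance between the limits of two different samplers \cite{biswasmackey}. Conditions under which CRN is optimal among coordinatewise couplings are given in \cite{coordinatewise}.

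Sixta, Rosenthal and Brown \cite{srb} proved that the $L^p$-Wasserstein distance to $\pi$ is bounded by the $L^{rs}$ distance between two CRN copies, multiplied by a constant that compares $\pi$ with the initial law of the second copy. Here $r\geq p\geq 1$ and $s\geq 1$ are arbitrary. This is their main result, Theorem 3.2 of \cite{srb}. Their argument introduces a stationary chain, treats the case $p=r$, $s>1$, and reaches $p<r$ and $s=1$ by further steps. We know of no simpler proof in the literature.

In Theorem \ref{thm:main} we prove the same bound, with the same constant and for all exponents, from one coupling and one inequality. The importance weight, the use of H\"older's inequality and the final appeal to the law of large numbers all come from \cite{srb}, whose proof is already short. We make two changes that render its other steps unnecessary. We put the weight directly on the law of the simulated pair, and we split the weight into two factors, one of which has norm one. The fact that an importance weight remains valid after a $\pi$-invariant transition is classical \cite{mcl, neal}. It also underlies the recent diagnostics of Corenflos and Dau (see Section 2.3 of \cite{corenflosdau}).

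Section \ref{sec:background} fixes the notation and states the two textbook facts that we use. Section \ref{sec:main} contains the whole proof, followed by a comparison with earlier arguments. Section \ref{sec:examples} gives two examples that limit any further simplification. The appendix recalls the proof of H\"older's inequality.

\section{Background and Notation}\label{sec:background}

\paragraph{Metrics on distributions}
Throughout, $(\mathcal{X},d)$ is a Polish metric space with its Borel sets, $\mathcal{L}(X)$ is the law of $X$, and $I_B$ is the indicator of $B$. A coupling of two distributions $\rho$ and $\pi$ on $\mathcal{X}$ is a measure $\gamma$ on $\mathcal{X}\times\mathcal{X}$ whose marginals are $\rho$ and $\pi$. For $p\in[1,\infty)$,
\[
W_{d,p}(\rho,\pi)=\inf_{\gamma}\left(\int d(x,y)^p\,\gamma(\mathrm{d}x,\mathrm{d}y)\right)^{1/p},
\]
where $\gamma$ ranges over all couplings. For a random variable $U\geq 0$ we write $\|U\|_q=E[U^q]^{1/q}$, and $\|U\|_\infty$ for its essential supremum. These quantities may be infinite. We use the conventions $1/\infty=0$, $0\cdot\infty=0$ and $U^0=1$.

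\paragraph{CRN and Markov chains}
Let $P$ be a transition kernel on $\mathcal{X}$ with stationary distribution $\pi$, so that $\int P^n(y,B)\,\pi(\mathrm{d}y)=\pi(B)$ for all $n$ and all Borel sets $B$. A copy of the chain is any Markov chain with kernel $P$. For simulation we take a jointly measurable map $(\theta,x)\mapsto k_\theta(x)$ and a distribution $\lambda$ such that $k_\theta(x)\sim P(x,\cdot)$ when $\theta\sim\lambda$. CRN simulation updates two copies with the same $\theta$ at each step, as in Algorithm \ref{alg:crn}.

\paragraph{Importance weights}
Suppose that $Y_0\sim\nu$ and that $\pi$ is absolutely continuous with respect to $\nu$, written $\pi\ll\nu$. For $s\in[1,\infty)$, define $s'\in(1,\infty]$ by $1/s+1/s'=1$, and set
\[
Z=\frac{\mathrm{d}\pi}{\mathrm{d}\nu}(Y_0),\qquad K_s(\pi,\nu)=\|Z\|_{s'}.
\]
Then $E[Z]=1$. The constant $K_s(\pi,\nu)$ is that of \cite{srb}: it equals $E[Z^{s/(s-1)}]^{(s-1)/s}$ for $s>1$, and the essential supremum of the density ratio for $s=1$.

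\paragraph{Two standard facts}
The first is H\"older's inequality. If $U_1,U_2,U_3$ are nonnegative random variables, $p\in[1,\infty)$ and $q_1,q_2,q_3\in[p,\infty]$, then
\begin{equation}\label{eq:holder}
\|U_1U_2U_3\|_p\leq\|U_1\|_{q_1}\|U_2\|_{q_2}\|U_3\|_{q_3}
\qquad\text{whenever}\qquad
\frac1p=\frac1{q_1}+\frac1{q_2}+\frac1{q_3}.
\end{equation}
Its proof is the same for three factors as for two (see Section \ref{pf:holder}). The second is the strong law of large numbers: averages of i.i.d.\ nonnegative random variables converge almost surely to their mean, whether that mean is finite or infinite (Section 2.4 of \cite{durrett}).

\section{Bounding the distance to stationarity by weighting a CRN simulation}\label{sec:main}

We begin with the bound in terms of an expectation, and then pass to simulated averages. The two theorems carry the same numbers as their counterparts in \cite{srb}.

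\begin{theorem}\label{thm:expectation}
Let $\{X_n\}_{n\geq0}$ and $\{Y_n\}_{n\geq0}$ be copies of the chain, with $Y_0\sim\nu$ and $\pi\ll\nu$. Fix $n$, and suppose that $X_n$ is independent of $Y_0$. Then for all real $r\geq p\geq1$ and $s\geq1$,
\begin{equation}\label{eq:expectation}
W_{d,p}(\mathcal{L}(X_n),\pi)\leq K_s(\pi,\nu)^{1/r}\,E\left[d(X_n,Y_n)^{rs}\right]^{\frac1{rs}}.
\end{equation}
\end{theorem}

\begin{proof}
The weighted law $\gamma(A)=E[Z\,I_A(X_n,Y_n)]$ is a coupling of $\mathcal{L}(X_n)$ and $\pi$, because independence and stationarity give, respectively,
\[
E[Z\,I_B(X_n)]=E[I_B(X_n)],\qquad
E[Z\,I_B(Y_n)]=\int P^n(y,B)\,\frac{\mathrm{d}\pi}{\mathrm{d}\nu}(y)\,\nu(\mathrm{d}y)=\pi(B).
\]
Its cost is $\int d^p\,\mathrm{d}\gamma=E[ZD^p]$, where $D=d(X_n,Y_n)$. Define $a\in(p,\infty]$ by $\frac1a=\frac1p-\frac1r$. Then $\frac1p=\frac1a+\frac1{rs'}+\frac1{rs}$, so \eqref{eq:holder} and $E[Z]=1$ give
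\[
W_{d,p}(\mathcal{L}(X_n),\pi)\leq\|Z^{1/p}D\|_p
\leq\underbrace{\|Z^{1/a}\|_a}_{=\,1}\;
\underbrace{\|Z^{1/r}\|_{rs'}}_{=\,K_s(\pi,\nu)^{1/r}}\;\|D\|_{rs}.\qedhere
\]
\end{proof}

\begin{remark}
The proof uses only that $d$ is nonnegative and measurable. Taking $d(x,y)=I_{x\neq y}$ and $p=r=1$ therefore bounds the total variation distance:
\[
\|\mathcal{L}(X_n)-\pi\|_{TV}\leq K_s(\pi,\nu)\Pr(X_n\neq Y_n)^{1/s}.
\]
For $s=1$ this is the inequality in Remark 2 of \cite{srb}.
\end{remark}

Algorithm \ref{alg:crn} is the simulation scheme of \cite{srb}. All of its random draws are mutually independent.

\begin{algorithm}[H]
\caption{CRN estimation of $E[d(X_N,Y_N)^{rs}]$}\label{alg:crn}
\begin{algorithmic}
\For{$i=1,\ldots,M$}
  \State Draw $X_{0,i}\sim\mu$ and $Y_{0,i}\sim\nu$
  \For{$n=1,\ldots,N$}
    \State Draw $\theta_{n,i}\sim\lambda$
    \State Set $X_{n,i}=k_{\theta_{n,i}}(X_{n-1,i})$ and $Y_{n,i}=k_{\theta_{n,i}}(Y_{n-1,i})$
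  \EndFor
\EndFor
\State \textbf{return} $\frac1M\sum_{i=1}^M d(X_{N,i},Y_{N,i})^{rs}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Run Algorithm \ref{alg:crn} from any initial distributions $\mu$ and $\nu$ with $\pi\ll\nu$, and fix real $r\geq p\geq1$ and $s\geq1$. Almost surely, for every $N\geq1$, the limit below exists in $[0,\infty]$ and
\begin{equation}\label{eq:main}
W_{d,p}(\mathcal{L}(X_N),\pi)\leq K_s(\pi,\nu)^{1/r}
\left(\lim_{M\to\infty}\frac1M\sum_{i=1}^M d(X_{N,i},Y_{N,i})^{rs}\right)^{\frac1{rs}},
\end{equation}
where $\mathcal{L}(X_N)=\mu P^N$ is the common law of the $X_{N,i}$.
\end{theorem}

\begin{proof}
The variable $X_{N,1}$ is a function of $X_{0,1},\theta_{1,1},\ldots,\theta_{N,1}$, so it is independent of $Y_{0,1}$ and Theorem \ref{thm:expectation} applies to the first run. The runs are i.i.d., so the strong law identifies the limit in \eqref{eq:main} with the expectation in \eqref{eq:expectation}, almost surely for each of the countably many $N$.
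\end{proof}

Theorem 3.2 of \cite{srb} is Theorem \ref{thm:main} with the added assumption that $\mathcal{L}(X_N)$ and $\mathcal{L}(Y_N)$ have finite moments of order $rs$. That assumption makes the limit finite, but the inequality does not depend on it.

\paragraph{The approach of Sixta, Rosenthal and Brown \cite{srb}}
The original derivation of \eqref{eq:expectation} is in Sections 8.2 and 8.3 and Remark 1 of \cite{srb}. It has four steps.
\begin{enumerate}
\item A further chain is started from $\pi$. Conditioning on $X_0$ and on the random inputs, and changing the measure inside the conditional expectation, shows that the $r$th moment of its distance from $X_n$ equals $E[ZD^r]$.
\item H\"older's inequality then bounds $W_{d,r}$ when $s>1$.
\item The comparison $W_{d,p}\leq W_{d,r}$ (Remark 6.6 of \cite{villani}) extends the bound to $p<r$.
\item The endpoint $s=1$ is treated afterwards, both by letting $s\downarrow1$ and by a second proof based on rejection sampling. Taken directly, the limit requires $D$ to have a finite moment of some order greater than $r$.
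\end{enumerate}
The coupling $\gamma$ expresses the same change of measure as step 1, but checking its two marginals requires neither a further chain nor a random function representation. Step 2 is kept. Step 3 disappears because we work at order $p$ throughout, and the surplus weight $Z^{1/a}$ has norm one. Step 4 disappears because $s=1$ is just the value $rs'=\infty$ in the same inequality.

\paragraph{The approach of Johnson \cite{johnson}}
The rejection sampling argument, adapted from \cite{johnson} in \cite{srb}, accepts $Y_0$ with probability $Z/K_1(\pi,\nu)$ and conditions on acceptance. The conditional law of $(X_n,Y_n)$ is then exactly $\gamma$. Rejection sampling is thus a way of drawing from $\gamma$ when $Z$ is bounded. An upper bound on a Wasserstein distance only needs $\gamma$ to exist, so the sampler and its rejection rate can be left out of the proof.

\section{Two elementary chains}\label{sec:examples}

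These examples play no part in the proof. The first shows that the one inequality we used is itself a consequence of the theorem, and that the bound can be attained. The second explains the independence hypothesis.

\begin{example}[A chain that does not move]\label{ex:identity}
Let $\mathcal{X}=[0,\infty)$ with the usual metric, let $k_\theta(x)=x$, and let $\mu=\delta_0$. Every distribution is stationary. Take $\nu$ uniform on distinct points $y_1,\ldots,y_m$, and let $\pi$ give them probabilities $u_1,\ldots,u_m$. The density ratio at $y_j$ is $mu_j$. For $p=r=1$ and $s>1$ the powers of $m$ cancel, and \eqref{eq:main} reads
\[
\sum_{j=1}^m u_jy_j\leq\Big(\sum_{j=1}^m u_j^{s'}\Big)^{1/s'}\Big(\sum_{j=1}^m y_j^s\Big)^{1/s}.
\]
By scaling and continuity this extends to all nonnegative $u_j$ and $y_j$. Hence any proof of Theorem \ref{thm:main} also establishes H\"older's inequality for finite sums.

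For the same chain, take $\pi=\delta_1$ and $\nu=(1-\epsilon)\delta_0+\epsilon\delta_1$ with $0<\epsilon<1$. Then $K_s(\pi,\nu)=\epsilon^{-1/s}$ and $E[d(X_N,Y_N)^{rs}]=\epsilon$. Both sides of \eqref{eq:main} equal $1$, for all admissible $p$, $r$ and $s$.
\end{example}

\begin{example}[A chain with an absorbing state]\label{ex:absorbing}
Let $\mathcal{X}=\{0,1\}$ with $d(0,1)=1$, and let $k_\theta(x)=\theta x$ with $\theta$ a fair bit, so that $\pi=\delta_0$. Let $X_0$ and $Y_0$ be independent fair bits, set $X_1=Y_1=X_0Y_0$, and use fresh bits afterwards. Each process is a copy of the chain, since it uses the other's initial state as its first random input. At $n=1$ and $p=1$, the left side of \eqref{eq:expectation} is $1/4$. The right side is $0$, because $X_1=Y_1$ and $K_s(\pi,\nu)=2^{1/s}$ is finite. This is an unfaithful coupling of the kind discussed in \cite{faithful}.

For arbitrarily coupled copies, then, $X_n\indep Y_0$ cannot be replaced by $X_0\indep Y_0$. Theorem 3.1 of \cite{srb} lists only the latter condition, but its proof takes $Y_0$ to be independent of $X_0$ and the random inputs jointly, as it is in Algorithm \ref{alg:crn}. That implies $X_n\indep Y_0$, so Theorem \ref{thm:expectation} covers every coupling treated there.
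\end{example}

\section{Appendix}

\subsection{Proof of inequality \eqref{eq:holder}}\label{pf:holder}

We recall the standard argument. If a norm on the right is zero, so is the left side. Otherwise, if a norm on the right is infinite, there is nothing to prove. We may therefore rescale so that $\|U_j\|_{q_j}=1$ for each $j$. Any factor with $q_j=\infty$ is then at most $1$ almost surely. The inequality of arithmetic and geometric means, with weights $p/q_j$, gives
\[
(U_1U_2U_3)^p\leq\sum_{j:\,q_j<\infty}\frac{p}{q_j}\,U_j^{q_j}\qquad\text{almost surely},
\]
and the right side has expectation $1$. \qed

\end{document}
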